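# Peer Prediction with Heterogeneous Tasks and Task-Specific Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction pays for unverifiable information by comparing the reports of different users. Mandal et al. (2016) gave an informed truthful mechanism for heterogeneous tasks, assuming that each agent uses one strategy on all tasks, and left task-specific strategies open. We allow these strategies. With two agents, two or more tasks and any number $n$ of signals, we make truthful reporting a best-paid equilibrium for each agent. With four tasks and generic priors, we also retain the guarantee of Mandal et al. Finally, we determine when that guarantee extends to every profile in which just one agent treats the tasks alike. This takes exactly $2n+1$ tasks for worst-case marginals, and exactly $n+\lceil(1+\sqrt{8n+1})/2\rceil$ for generic marginals. The lower bounds hold for all mechanisms that score the two agents' signal reports.

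## 1 Introduction

A platform that asks whether a restaurant is quiet, or whether it takes cards, usually cannot check the answers. Peer prediction scores one user's answers against another's. The questions have different answer distributions, and a user can often guess the usual answer from the question alone.

Mandal et al. (2016) introduced this setting and designed the correlated agreement-heterogeneous (CAH) mechanism. Their main result, Theorem 2, is that CAH is informed truthful when its delta matrices are symmetric with no zero entry. The theorem covers only *consistent* strategies, which are the same on every task. They leave other strategies for future work.

The restriction matters. Under CAH, a user who gives the usual answer to each question can earn more than a truthful user, even against a truthful peer (Example 1). Thus truthful reporting need not be an equilibrium.

We design the *correlated agreement with matching pennies* (CAMP) mechanism, which adds to correlated agreement a zero-sum bet on reports from different tasks. For known priors with positive marginals, CAMP and its variants give the following.

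1. With at least two tasks, truthful reporting is an equilibrium among all task-specific strategies. No equilibrium pays either agent more, and a task on which either agent is uninformed forfeits its whole value (Theorem 3(a)).
2. With at least four tasks and almost any marginals, the same bound also holds for all pairs of consistent strategies. This contains the conclusion of the theorem of Mandal et al. (Theorem 3(b)).
3. For almost every prior, truthful reporting can be made the unique best-paid equilibrium (Theorem 4).
4. We characterize the marginals for which informed truthfulness extends to all profiles with one consistent agent, and find the exact number of tasks required (Theorem 6 and Corollary 7).

### 1.1 Related Work

We consider minimal mechanisms, which ask only for signals. Miller, Resnick and Zeckhauser (2005) make truthful reporting an equilibrium for a known prior, but other equilibria can pay more. The closest result to our first is due to Kong, Schoenebeck and Ligett (2016), who make it the best-paid equilibrium on a single task. Their mechanism can be run task by task. It needs binary, positively correlated signals and sufficiently many agents, and they note that two agents do not suffice. Our results hold for two agents, any number of signals and either sign of correlation. Kong and Schoenebeck (2018) select equilibria by also asking for forecasts.

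Dasgupta and Ghosh (2013) and Shnayder et al. (2016) developed correlated agreement for identically distributed tasks. In that setting, Kong and Schoenebeck (2019) and Schoenebeck and Yu (2021) obtain strong truthfulness from mutual information, and we use their data processing argument. Kong (2020, 2026) and Aznag et al. (2026) study the number of identically distributed tasks needed when the prior is unknown.

Zhang and Schoenebeck (2023) and Frongillo (2026) let a report depend on the signals of other tasks, again for identically distributed tasks. That is a different extension from ours. Gao, Wright and Leyton-Brown (2019) show the danger of coordination on cheap task features. Yu and Zhang (2026) address it by auditing against cheap signals.

Several tools come from elsewhere. High-stakes matching pennies is a standard way to force nearly prescribed marginals in reductions between games (Daskalakis, Goldberg and Papadimitriou 2009). Quotas on report frequencies appear in Jackson and Sonnenschein (2007) and, for peer prediction, in Zhang et al. (2025). The weights in Section 4 are those of unbiased quadratic variance estimation (Rao 1970). The count in Corollary 7(b) is Ledermann's (1937) bound from factor analysis; see Shapiro (1985). What is new there is that this condition governs all mechanisms, including nonlinear ones.

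## 2 Heterogeneous Tasks and Task-Specific Strategies

There are two agents, $m$ tasks and $n\ge2$ signals. Tasks are independent. The two signals on task $k$ have a symmetric joint distribution $P_k$ with marginal $p_k$. Throughout, we assume
$$\rho:=\min_{k,i}p_k(i)>0.$$
Let $\mathbf p$ be the $m\times n$ matrix with rows $p_k$. For an $m\times n$ matrix $U$, we write $U_k$ for row $k$, viewed as a column vector. Norms and inner products are entrywise Euclidean unless marked otherwise.

A *strategy* is a tuple $F=(F_1,\dots,F_m)$ of row-stochastic matrices, where $F_k(i,r)$ is the probability of reporting $r$ on task $k$ after signal $i$. Under the profile $(F,G)$, the reports on task $k$ have distribution $F_k^\top P_kG_k$. Let $\mathbb I$ denote the truthful strategy.

A strategy is *consistent* if $F_1=\dots=F_m$. It is *uninformed on task $k$* if the rows of $F_k$ are equal, and *uninformed* if this holds on every task.

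A mechanism maps the two report vectors to payments. Let $E_a(F,G)$ be agent $a$'s expected payment. As in Mandal et al., payments are compared before effort costs.

**Definition 2.1 (Informed Truthful).** A mechanism is *informed truthful on* a set $\mathcal S$ of profiles if $(\mathbb I,\mathbb I)\in\mathcal S$ and
$$E_a(F,G)\le E_a(\mathbb I,\mathbb I)\qquad\text{for } a=1,2\text{ and all }(F,G)\in\mathcal S,$$
with strict inequality when $F$ or $G$ is uninformed.

**Definition 2.2 (Strong Truthful).** A mechanism is *strong truthful on* $\mathcal S$ if, in addition, equality for either agent implies that all $F_k,G_k$ are permutation matrices with $F_k^\top P_kG_k=P_k$.

Such permutations leave the report distribution unchanged, so no mechanism can pay them less than truthful reporting. We use three sets of profiles:

- $\mathcal S_{\rm both}$, in which both strategies are consistent. This is the set treated by Mandal et al.
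- $\mathcal S_{\rm one}$, in which at least one strategy is consistent. It contains $\mathcal S_{\rm both}$ and every unilateral deviation from truthful reporting.
- $\mathcal S_{\rm eq}$, the set of all Bayes–Nash equilibria, including mixed and asymmetric ones, when all strategies are available.

Some restriction on profiles is necessary. Without looking at any signal, the agents could submit the report vectors that maximize agent 1's payment.

A guarantee on $\mathcal S_{\rm eq}$ for all correlated priors is also impossible if $m=1$, or if reports may depend on the whole signal vector. To see this, let the agents' signals always coincide. In either case, if truthful reporting is an equilibrium, then each report vector $x$ is a best response to $x$. So "both always report $x$" is an uninformed equilibrium, and the truthful payment is an average of the payments in these equilibria.

### 2.1 Delta Matrices

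Following Shnayder et al., let $\Delta_k=P_k-p_kp_k^\top$. Let $S_k(i,j)$ be $1$ if $\Delta_k(i,j)>0$ and $0$ otherwise. The *value* of task $k$ is
$$v_k=\sum_{i,j}\max(0,\Delta_k(i,j)).$$
The rows and columns of $\Delta_k$ sum to zero, so $v_k>0$ exactly when $\Delta_k\ne0$. We then call task $k$ *correlated*. At least one correlated task is needed, since otherwise sampling reports from the marginals reproduces truthful play.

For a set $T$ of tasks, put
$$A_T(F,G)=\sum_{k\in T}\langle S_k,F_k^\top\Delta_kG_k\rangle .$$
Let $V_T(F,G)$ be the sum of $v_k$ over those $k\in T$ on which both strategies are informed. We omit $T$ when it is the set $[m]$ of all tasks. The entries of $F_kS_kG_k^\top$ lie in $[0,1]$, and $F_k^\top\Delta_kG_k=0$ if either strategy is uninformed on $k$. Hence
$$A_T(F,G)\le V_T(F,G),\qquad A_T(\mathbb I,\mathbb I)=\sum_{k\in T}v_k. \tag{1}$$

CAH uses a different delta matrix. It picks a random bonus task $b$ and two further distinct penalty tasks, one for each agent. Its delta matrix is $P_b$ minus the average distribution of the penalty pair. Using the sign matrix of this difference, it pays the score of the bonus pair minus that of the penalty pair.

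**Example 1 (Truthful reporting is not an equilibrium of CAH).** Take signals $Y,N$ and six tasks, with
$$P_1=P_2=P_3=\begin{bmatrix}.65&.15\\.15&.05\end{bmatrix},\qquad P_4=P_5=P_6=\begin{bmatrix}.05&.15\\.15&.65\end{bmatrix}.$$
For $b\le3$, the CAH delta matrix is
$$\begin{bmatrix}.478&-.118\\-.118&-.242\end{bmatrix},$$
and for $b>3$ the two signals exchange roles. The hypotheses of Mandal et al. hold, and truthful reporting pays $.478$.

Suppose agent 1 always reports $Y$ on tasks 1–3 and $N$ on tasks 4–6. Against a truthful peer she receives $.8-\frac25(.35)=.66$. If both agents do this, each receives $.9$.

## 3 The Correlated Agreement with Matching Pennies (CAMP) Mechanism

The mechanism lets each agent use her report on one task to bet on her peer's report on another. The bet has mean zero against a peer whose reports have the correct marginals. Against any other peer it can be won.

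> **Algorithm 1: CAMP mechanism**
>
> **Require:** marginals $p_k$, sign matrices $S_k$, a stake $\Lambda>0$, a permutation $\sigma$ of the tasks with no fixed point, and reports $r_k^1,r_k^2$.
>
> 1. Center the reports: $X_k=e_{r_k^1}-p_k$ and $Y_k=e_{r_k^2}-p_k$, where $e_r$ is a standard basis vector.
> 2. Compute the score $B(X,Y)=\sum_kX_k^\top S_kY_k$.
> 3. Compute the bet $Z(X,Y)=\sum_kX_k^\top Y_{\sigma(k)}$.
> 4. Pay $B+\Lambda Z$ to agent 1 and $B-\Lambda Z$ to agent 2.

The *bias* of $F$ is the matrix $b(F)=\mathbf E X$, with rows $F_k^\top p_k-p_k$. For an $m\times m$ matrix $W$ and an $n\times n$ matrix $C$, define the bilinear form
$$[W,C](X,Y)=\sum_{k,l}W_{kl}X_k^\top CY_l .$$
Reports on different tasks are independent, and the covariance of $X_k$ and $Y_k$ is $F_k^\top\Delta_kG_k$. Writing $\beta=b(F)$ and $\gamma=b(G)$, we get
$$\mathbf E\,[W,C](X,Y)=\sum_kW_{kk}\langle C,F_k^\top\Delta_kG_k\rangle+[W,C](\beta,\gamma). \tag{2}$$
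In particular, the expected payments of CAMP are
$$E_{1,2}(F,G)=A(F,G)+B(\beta,\gamma)\pm\Lambda Z(\beta,\gamma). \tag{3}$$

We state two lemmas in a form that also serves Section 4. Let $R\subseteq\mathbb R^m$ be a subspace with orthogonal projection $\Pi$. Put $b_R(F)=\Pi b(F)$. This matrix lies in
$$\mathcal B_R=\{U\in\mathbb R^{m\times n}:\Pi U=U,\ U\mathbf 1=0\}.$$
The theorems of this section use $R=\mathbb R^m$.

**Lemma 1.** *Let $Z$ be a bilinear form on $\mathcal B_R$ with least singular value $\zeta>0$. Suppose that*
$$E_1=H_1+\Lambda Z(b_R(F),b_R(G)),\qquad E_2=H_2-\Lambda Z(b_R(F),b_R(G)),$$
*where $|H_1|,|H_2|\le K$ on all profiles. Then every equilibrium satisfies*
$$\|b_R(F)\|+\|b_R(G)\|\le\frac{4K}{\rho\zeta\Lambda}.$$

*Proof.* Let $U\in\mathcal B_R$ have norm $\rho$. Each $p_k+U_k$ is a probability vector, and the strategy that samples from these vectors has $b_R=U$. Choosing the best such $U$ shows that, in equilibrium,
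$$E_1\ge-K+\Lambda\rho\zeta\|b_R(G)\|.$$
Likewise $E_2\ge-K+\Lambda\rho\zeta\|b_R(F)\|$. Add the two inequalities and use $E_1+E_2\le2K$. ∎

Small bias alone gives only an approximate guarantee. The next lemma makes it exact.

**Lemma 2.** *There is $\eta>0$, depending only on $\mathbf p$ and $R$, with the following property. Suppose $E_1(\cdot,G)$ is affine, $F$ is a best response to $G$, and $\|b_R(F)\|<\eta$. Then there is a best response $F'$ such that*

- *$b_R(F')=0$;*
- *$\operatorname{supp}F'_k\subseteq\operatorname{supp}F_k$ for all $k$;*
- *$F'$ is uninformed on every task on which $F$ is uninformed.*

*The same holds for agent 2. If $R=\mathbb R^m$ and all marginal probabilities are multiples of $1/N$, one can take $\eta=1/(N\sqrt n)$.*

*Proof.* Let $\mathcal Q(F)$ be the set of strategies satisfying the last two conditions. It is a compact polytope containing $F$. If $F'\in\mathcal Q(F)$, then $F-s(F'-F)$ is a strategy for small $s>0$. Since $F$ maximizes an affine function, $F'$ is also a best response.

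Only finitely many polytopes arise as $\mathcal Q(F)$. On each one that contains no zero of $b_R$, the function $\|b_R\|$ has a positive minimum. Let $\eta$ be the least of these minima, or $1$ if there are none. If $\|b_R(F)\|<\eta$, then $\mathcal Q(F)$ contains a zero of $b_R$.

For the explicit bound, suppose that no coupling of $p_k$ with itself is supported within $\operatorname{supp}F_k$. By the weighted form of Hall's theorem, there is a set $I$ of signals whose possible reports form a set $J$ with $p_k(J)<p_k(I)$. The report lies in $J$ with probability at least $p_k(I)\ge p_k(J)+1/N$, so $\|b(F)\|\ge1/(N\sqrt n)$.

Below this bound, every task has such a coupling, and the coupling defines an unbiased $F'_k$. If $F_k$ is uninformed, it must then have full support, and we take $F'_k=\mathbf 1p_k^\top$. ∎

### 3.1 Informed Truthfulness

One further term will control consistent profiles that are not equilibria. Call tasks $k,l$ *separated* if the $n$ ratios $p_k(i)/p_l(i)$ are distinct. This holds for almost all marginals. For such a pair, put $\theta_i=p_k(i)/(p_k(i)+p_l(i))$ and
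$$\lambda_{kl}(U)=\sum_r\big(U_k(r)(1-\theta_r)^2+U_l(r)\theta_r^2\big).$$
This is the excess quadratic loss in guessing which of the two tasks a report came from. If $F$ is consistent, with common matrix $F_1$, expanding gives
$$\lambda_{kl}(b(F))=\sum_{i,r}(p_k(i)+p_l(i))F_1(i,r)(\theta_r-\theta_i)^2 .$$
The $\theta_i$ are distinct, and $\|b(F)\|\le2m\sum_{i\ne r}F_1(i,r)$. So if tasks $1,2$ are separated and tasks $3,4$ are separated, there is $c>0$ such that
$$\min\{\lambda_{12}(b(F)),\lambda_{34}(b(F))\}\ge c\|b(F)\|\quad\text{for all consistent }F. \tag{4}$$

Define CAMP⁺ by letting $\sigma$ swap tasks $1,2$ and cycle tasks $3,\dots,m$, and paying
$$B+\Lambda Z-\frac{2\Lambda}{c^2}\lambda_{12}(X)\lambda_{34}(Y)\quad\text{to agent 1},$$
$$B-\Lambda Z-\frac{2\Lambda}{c^2}\lambda_{34}(X)\lambda_{12}(Y)\quad\text{to agent 2}.$$

**Theorem 3.** *Suppose at least one task is correlated, and let $\Lambda$ be sufficiently large.*

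*(a) If $m\ge2$, then CAMP is informed truthful on $\mathcal S_{\rm eq}$. Truthful reporting pays each agent $\sum_kv_k$, and every equilibrium satisfies*
$$E_a(F,G)\le V(F,G),\qquad a=1,2. \tag{5}$$
*If the marginal probabilities are multiples of $1/N$, any $\Lambda>8mN^2\sqrt n$ suffices.*

*(b) If $m\ge4$, tasks $1,2$ are separated and tasks $3,4$ are separated, then CAMP⁺ is informed truthful on $\mathcal S_{\rm eq}\cup\mathcal S_{\rm both}$. The truthful payment is the same, and (5) holds throughout this set.*

*Proof.* (a) By (3), both payments equal $A(F,G)$ whenever either bias is zero. Since $b(\mathbb I)=0$, (1) shows that truthful reporting is an equilibrium with the stated payment.

The vectors $X_k,Y_k$ sum to zero and have $\ell_1$ norm at most $2$. Subtracting $1/2$ from every entry of $S_k$ therefore gives $|X_k^\top S_kY_k|\le2$. So Lemma 1 applies with $K=2m$ and $\zeta=1$. If $\Lambda>8m/(\rho\eta)$, both biases in any equilibrium $(F,G)$ have norm less than $\eta$. Take $F'$ from Lemma 2. Then
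$$E_1(F,G)=E_1(F',G)=A(F',G)\le V(F',G)\le V(F,G). \tag{6}$$
The argument for agent 2 is the same. The explicit stake follows from $\rho\ge1/N$ and $\eta=1/(N\sqrt n)$.

(b) The two factors in each new term depend on disjoint sets of tasks. Its expectation is therefore obtained by replacing $X,Y$ with $\beta,\gamma$. Both payments still equal $A(F,G)$ when either bias is zero, so truthful reporting is an equilibrium.

Suppose $F$ and $G$ are consistent and $\Lambda\ge n$. Then
$$|B(\beta,\gamma)|+\Lambda|Z(\beta,\gamma)|\le2\Lambda\|\beta\|\|\gamma\|.$$
By (4), each new term subtracts at least this much. Hence $E_a(F,G)\le A(F,G)\le V(F,G)$.

Now let $(F,G)$ be an equilibrium. An agent's reports on tasks $3,\dots,m$ do not enter her own new term. The strategies on those tasks thus form an equilibrium of CAMP run on those tasks alone. By Lemma 1, their biases are $O(1/\Lambda)$.

Fix those strategies, and consider the remaining game on tasks $1,2$, dropping constant terms. The quantities $\Lambda\lambda_{34}(\beta)$ and $\Lambda\lambda_{34}(\gamma)$ are bounded independently of $\Lambda$ and of the equilibrium. Lemma 1 therefore applies to this game with $K$ independent of $\Lambda$, so these biases are also $O(1/\Lambda)$. For large $\Lambda$, Lemma 2 applies to the whole game, and (6) finishes the proof. ∎

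### 3.2 Strong Truthfulness

Mandal et al. obtain strong truthfulness from a condition on the signs of their delta matrices. For equilibria, the usual stochastic relevance condition is enough.

**Condition 1.** Every $P_k$ has positive entries, and no two of its rows are proportional.

**Theorem 4.** *Suppose $m\ge2$ and Condition 1 holds. Replace the score $B$ in CAMP by*
$$\sum_k\log\frac{P_k(r_k^1,r_k^2)}{p_k(r_k^1)p_k(r_k^2)}.$$
*For sufficiently large $\Lambda$, truthful reporting is a strict equilibrium and the mechanism is strong truthful on $\mathcal S_{\rm eq}$.*

*Proof.* See Appendix A.1.

If each $p_k$ has distinct entries, only the identity permutation preserves it. Every other equilibrium then pays both agents strictly less than truthful reporting.

### 3.3 Combining CAMP with Estimation

The guarantee degrades gradually when the statistics come from earlier data. Suppose CAMP uses estimated marginals $\hat{\mathbf p}$, with entries at least $\hat\rho>0$, and the sign matrices of estimates $\hat\Delta_k$. All estimates are fixed before play.

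**Theorem 5.** *Let $m\ge2$, $0<\varepsilon\le1$ and $\Lambda=32m^2/(\hat\rho^2\varepsilon)$. Suppose*
$$\|\hat{\mathbf p}-\mathbf p\|\le\frac{\varepsilon}{8\Lambda\sqrt m},\qquad\sum_{k,i,j}|\hat\Delta_k(i,j)-\Delta_k(i,j)|\le\frac\varepsilon8 .$$
*Then truthful reporting is an $\varepsilon$-equilibrium and pays at least $\sum_kv_k-\varepsilon/2$. Every equilibrium pays each agent at most $V(F,G)+\varepsilon$.*

*Proof.* See Appendix A.2.

## 4 Coordinated Misreports

We now ask when the guarantee can cover all of $\mathcal S_{\rm one}$. Neither agent should gain from any joint deviation in which one of them is consistent, however the other tailors her strategy to the tasks.

From here on, let
$$R=\Big\{x\in\mathbb R^m:\sum_kx_kp_k=0\Big\}.$$
A consistent strategy has $b(F)=\mathbf pF_1-\mathbf p$, so $b_R(F)=0$. In other words, it preserves every linear relation among the marginals.

Call task $k$ *identifiable* if there is a symmetric $m\times m$ matrix $W^k$ with $W^k\mathbf p=0$ and diagonal $e_k$. This is a linear system that depends only on the marginals. Let $T$ be the set of identifiable tasks.

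**Theorem 6.** *Fix positive marginals.*

*(a) For every prior with these marginals in which some task of $T$ is correlated, there is a mechanism that is informed truthful on $\mathcal S_{\rm eq}\cup\mathcal S_{\rm one}$. It pays $\sum_{k\in T}v_k$ for truthful reporting, and $E_a(F,G)\le V_T(F,G)$ throughout this set.*

*(b) There is a prior with these marginals, in which exactly the tasks outside $T$ are correlated, for which no mechanism is informed truthful on $\mathcal S_{\rm one}$.*

*Proof.* For (a), use the score $B=\sum_{k\in T}[W^k,S_k]$. Lemma 8 in Appendix A.3 provides a bet $Z=\sum_s[J_s,C_s]$ that is nondegenerate on $\mathcal B_R$, where each $J_s=\Pi J_s\Pi$ has zero diagonal. Pay $B\pm\Lambda Z$. Since also $W^k=\Pi W^k\Pi$, equation (2) gives
$$E_{1,2}(F,G)=A_T(F,G)+(B\pm\Lambda Z)(b_R(F),b_R(G)).$$
On $\mathcal S_{\rm one}$ the last term vanishes, so (1) proves the bound. In particular, truthful reporting is an equilibrium.

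For large $\Lambda$, Lemmas 1 and 2 apply to every equilibrium. The chain (6), with $A_T,V_T$ in place of $A,V$, proves the bound on $\mathcal S_{\rm eq}$.

Part (b) is proved in Appendix A.4. ∎

With $\Lambda=0$ the two agents receive the same payment, as in CAH, and the guarantee on $\mathcal S_{\rm one}$ remains.

Call the marginals *robust* if every prior with these marginals and with all tasks correlated admits a mechanism that is informed truthful on $\mathcal S_{\rm one}$. By Theorem 6, this holds exactly when $T\ne\emptyset$.

**Corollary 7.**

*(a) At most $2n$ tasks are not identifiable. All positive marginals are robust if and only if $m\ge2n+1$.*

*(b) For almost all marginals, every task is identifiable if*
$$m\ge n+\frac{1+\sqrt{8n+1}}2,$$
*and no task is identifiable otherwise.*

*Proof.* See Appendix A.5.

Thus the threshold for binary questions is five tasks. With ten signals it is $21$ tasks in the worst case and $15$ generically.

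## 5 Conclusions

Informed truthfulness with heterogeneous tasks does not require agents to treat the tasks alike. Two tasks suffice to control all equilibria, and four generic tasks suffice to retain the guarantee of CAH as well. Identifiability determines when one consistent agent is enough to rule out a profitable joint deviation.

These guarantees have costs. The exact results use the marginals, whereas CAH needs only its sign matrices. The bet also makes realized payments unequal and can be large, although it has mean zero under truthful play.

Several questions remain. We do not know whether Theorem 3(b) holds with three tasks or without separation. The priors in Theorem 6(b) may include negatively correlated tasks, as the model of Mandal et al. allows, and the thresholds may be lower under positive correlation. It would also be useful to find the smallest sufficient stake.

## Appendix

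### A.1 Proof of Theorem 4

Against a truthful peer the bet has mean zero. The remaining score on task $k$, for own report $r$ and peer report $s$, is $\log P_k(s\mid r)-\log p_k(s)$. The logarithmic rule is strictly proper and the posteriors are distinct, so truthful reporting is a strict equilibrium.

Let $H(F,G)$ be the expected score without the bet. Put $Q_k=F_k^\top P_kG_k$, and let $\operatorname{MI}$ denote mutual information. If $b(F)=0$, the first marginal of $Q_k$ is $p_k$. Conditioning on agent 2's report $s$ gives
$$H(F,G)=\sum_k\Big(\operatorname{MI}(Q_k)-\sum_sQ_k(s)\operatorname{KL}\big(Q_k(\cdot\mid s)\,\|\,P_k(\cdot\mid s)\big)\Big).$$
By the data processing inequality,
$$H(F,G)\le\sum_k\operatorname{MI}(P_k)=H(\mathbb I,\mathbb I). \tag{7}$$

Equality forces $\operatorname{MI}(F_k^\top P_k)=\operatorname{MI}(P_kG_k)=\operatorname{MI}(P_k)$. The posterior given agent 1's report $r$ is a mixture of the distinct posteriors $P_k(\cdot\mid i)$ with $F_k(i,r)>0$. By strict convexity of $\operatorname{KL}(\cdot\,\|\,p_k)$, equality requires each column of $F_k$ to have at most one nonzero entry. So $F_k$ is a permutation matrix, and likewise $G_k$. By symmetry, (7) and this conclusion also hold when $b(G)=0$.

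The function $H$ is bounded, so for large $\Lambda$ Lemmas 1 and 2 apply to every equilibrium $(F,G)$. They give unbiased best responses $F',G'$ supported within $F,G$. Hence
$$E_1(F,G)=H(F',G)\le H(\mathbb I,\mathbb I).$$

Suppose equality holds. Then every $G_k$ is a permutation, so $G'=G$ and $b(G)=0$. It follows that $H(F,G)=E_1(F,G)=H(\mathbb I,\mathbb I)$. Thus every $F_k$ is a permutation too, and $F'=F$. Both marginals of $Q_k$ are now $p_k$, and all the KL terms vanish. Therefore $Q_k=P_k$. The argument for agent 2 is symmetric. ∎

### A.2 Proof of Theorem 5

Measure biases from $\hat{\mathbf p}$, and let $\hat A$ be $A$ with the estimated sign matrices. Covariances do not depend on centering, so (3) holds with $\hat A$. Since $\Lambda\ge n$,
$$|E_a(F,G)-\hat A(F,G)|\le2\Lambda\|\beta\|\|\gamma\|. \tag{8}$$
As in (1), $\hat A(F,G)\le V(F,G)$. An entry of a sign matrix can be wrong only where $|\Delta_k(i,j)|\le|\hat\Delta_k(i,j)-\Delta_k(i,j)|$. Hence $\hat A(\mathbb I,\mathbb I)\ge\sum_kv_k-\varepsilon/8$.

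Every bias has norm at most $\sqrt{2m}$, and the truthful bias is $\mathbf p-\hat{\mathbf p}$. When either agent is truthful, the right side of (8) is therefore at most $\sqrt2\,\varepsilon/4<3\varepsilon/8$. So truthful reporting pays at least $\sum_kv_k-\varepsilon/2$, and a unilateral deviation pays at most $\sum_kv_k+3\varepsilon/8$.

In an equilibrium, the proof of Lemma 1 with $\hat{\mathbf p}$ gives $\|\beta\|+\|\gamma\|\le8m/(\hat\rho\Lambda)$. The right side of (8) is then at most $32m^2/(\hat\rho^2\Lambda)=\varepsilon$. ∎

### A.3 The Bet in Theorem 6(a)

**Lemma 8.** *If $T\ne\emptyset$, there is a form $Z=\sum_s[J_s,C_s]$, nondegenerate on $\mathcal B_R$, such that each $J_s=\Pi J_s\Pi$ has zero diagonal.*

*Proof.* Let $t=\dim R$ and $L=\mathbf 1^\perp\subset\mathbb R^n$, so that $\mathcal B_R=R\otimes L$. We extend operators on $R$ and $L$ by zero. A skew-symmetric operator on $R$ extends to a skew-symmetric matrix, which has zero diagonal.

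Every vector in $R$ sums to zero, so a nonzero one has at least two nonzero entries. If $t\le1$, no symmetric matrix $W=\Pi W\Pi$ can therefore have diagonal $e_k$. Thus $t\ge2$.

*Case 1: $t$ is even.* Take $Z=[J,\mathrm{Id}]$, with $J$ skew-symmetric and invertible on $R$.

*Case 2: $t$ is odd and $n\ge3$.* Split $R$ orthogonally into a three-dimensional space and an even-dimensional space. Treat the latter as in Case 1. On the former, choose an orthonormal basis $u_1,u_2,u_3$ and put $J_{ij}=u_iu_j^\top-u_ju_i^\top$.

In an orthonormal basis of $L$, let $C_1=\operatorname{diag}(1,\dots,n-1)$ and let $C_2$ be the cyclic shift. Their commutator is a cyclic shift with nonzero weights, so it is invertible. The form $[J_{12},\mathrm{Id}]+[J_{13},C_1]+[J_{23},C_2]$ has matrix
$$\begin{bmatrix}0&\mathrm{Id}&C_1\\-\mathrm{Id}&0&C_2\\-C_1&-C_2&0\end{bmatrix}.$$
A kernel vector $(x_1,x_2,x_3)$ satisfies $x_2=-C_1x_3$, $x_1=C_2x_3$ and $(C_2C_1-C_1C_2)x_3=0$. It is therefore zero.

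*Case 3: $t$ is odd and $n=2$.* Here $t\ge3$ and $m\le t+2<t(t+1)/2$. By counting dimensions, there is a nonzero symmetric $W=\Pi W\Pi$ with zero diagonal. Choose a unit vector $u\in R$ with $u^\top Wu\ne0$. Choose $J$ skew-symmetric on $R$, zero on $u$, and invertible on $R\cap u^\perp$.

In the determinant of $W+sJ$ on $R$, the coefficient of $s^{t-1}$ is $(u^\top Wu)\det(J|_{R\cap u^\perp})\ne0$. Take $Z=[W+sJ,\mathrm{Id}]$ for large $s$. ∎

### A.4 Proof of Theorem 6(b)

**The prior.** The diagonals of the symmetric matrices $W=\Pi W\Pi$ form a subspace of $\mathbb R^m$. Its orthogonal complement is
$$\mathcal N=\{w:\Pi\operatorname{diag}(w)\Pi=0\}.$$
Thus $k\in T$ exactly when $w_k=0$ for all $w\in\mathcal N$. Choose a generic $w\in\mathcal N$, whose support is then exactly $[m]\setminus T$. We have
$$\operatorname{diag}(w)=\operatorname{diag}(w)(\mathrm{Id}-\Pi)+(\mathrm{Id}-\Pi)\operatorname{diag}(w)\Pi,$$
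and $\mathrm{Id}-\Pi$ projects onto the column space of $\mathbf p$. So there are $m\times n$ matrices $U,U'$ with
$$\operatorname{diag}(w)=U\mathbf p^\top+\mathbf pU'^\top. \tag{9}$$

Fix a nonzero $g\in\mathbb R^n$ whose entries sum to zero, and put
$$P_k=p_kp_k^\top+\varepsilon w_kgg^\top .$$
For small $\varepsilon>0$ this is a positive symmetric distribution with marginal $p_k$. It is correlated exactly when $k\notin T$.

Suppose a mechanism is informed truthful on $\mathcal S_{\rm one}$ for this prior. Let $\varphi$ be agent 1's expected payment as a function of the two report vectors, so that
$$E_1(F,G)=\Big\langle\varphi,\bigotimes_kF_k^\top P_kG_k\Big\rangle .$$
Let $F^\circ$ be the uninformed strategy with $F_k^\circ=\mathbf 1p_k^\top$. After a positive affine change of $\varphi$, we may assume
$$E_1(F^\circ,\mathbb I)=0,\qquad E_1(\mathbb I,\mathbb I)=1 .$$
Implied constants below may depend on $\mathbf p,w,g$, but not on $\varepsilon$ or $\varphi$.

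**Step 1: expected payments are bounded on $\mathcal S_{\rm one}$.** Put $\psi=1-E_1$, which is nonnegative on $\mathcal S_{\rm one}$. Suppose all entries of a strategy $F^*$ are at least $\rho$. For any strategy $F$, we can write $F_k^*=\rho F_k+(1-\rho)F'_k$ with $F'_k$ stochastic. Since $\psi$ is affine in each task's matrix,
$$\psi(F,G)\le\rho^{-m}\psi(F^*,G)\quad\text{for consistent }G. \tag{10}$$
The same holds with the two arguments exchanged.

Let $F^u$ be the consistent strategy that reports uniformly at random. Its entries, like those of $F^\circ$, are at least $\rho$. From $\psi(F^\circ,\mathbb I)=1$ we get $\psi(F^u,\mathbb I)\le\rho^{-m}$.

The profiles $(F^u,\mathbb I)$ and $(F^u,F^\circ)$ have the same report distribution. The exchanged form of (10) thus gives $\psi(F^u,G)\le\rho^{-2m}$ for all $G$. One more use of (10) gives $\psi(F,G)\le\rho^{-3m}$ for all $F$ and all consistent $G$.

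Since $\psi(\mathbb I,F^\circ)=1$ as well, the same bound holds for consistent $F$ and arbitrary $G$.

**Step 2: certain coefficients are bounded.** With $G$ consistent, $E_1$ extends to a polynomial of degree at most $2m$ on the affine space of tuples $(F_1,\dots,F_m,G_1)$ of real matrices with row sums one. By Step 1, it is $O(1)$ on a fixed polytope with nonempty interior in this space. All norms on a finite-dimensional space are equivalent. So after any fixed affine substitution into this space, its coefficients are $O(1)$, whether or not the substituted matrices are nonnegative.

The vectors $g$ and $p_k$ are linearly independent. Choose $\ell_k$ with $\ell_k^\top g=1$ and $\ell_k^\top p_k=0$. For a standard basis vector $h\in\mathbb R^n$, substitute
$$F_k=\mathbf 1(p_k+s_kg)^\top+t_k\ell_kg^\top,\qquad G_k=\mathrm{Id}+\tau hg^\top .$$
Then
$$F_k^\top P_kG_k=(p_k+s_kg)\big(p_k+\tau(h^\top p_k)g\big)^\top+\varepsilon w_kt_k(1+\tau h^\top g)\,gg^\top .$$

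For $I,J\subseteq[m]$, let $\alpha(I,J)=\langle\varphi,\bigotimes_kx_ky_k^\top\rangle$. Here $x_k=g$ for $k\in I$ and $x_k=p_k$ otherwise, and $y_k$ is defined from $J$ in the same way. For $C\subseteq[m]$, write $w_C=\prod_{k\in C}w_k$. Define an $m\times m$ matrix $M^C$ by
$$M^C_{kl}=\varepsilon^{|C|}w_C\,\alpha(C\cup\{k\},C\cup\{l\})\quad\text{for }k,l\notin C,$$
with all other entries zero.

For $k\notin C$, the coefficient of the monomial $s_k\prod_{j\in C}t_j$ in $E_1$ is the following polynomial in $\tau$:
$$(1+\tau h^\top g)^{|C|}\Big(\varepsilon^{|C|}w_C\,\alpha(C\cup\{k\},C)+\tau(M^C\mathbf ph)_k+\text{higher powers of }\tau\Big).$$
Its constant and linear coefficients are both $O(1)$, so $(M^C\mathbf ph)_k=O(1)$. This holds for every $k$ and $h$. Repeating the argument with $F$ consistent and $G$ arbitrary gives the transposed bound. Thus
$$M^C\mathbf p=O(1),\qquad(M^C)^\top\mathbf p=O(1). \tag{11}$$

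**Step 3: the gain from truthful reporting is $O(\varepsilon)$.** Expand $\bigotimes_kP_k$. Each nonempty set $J$ can be written as $C\cup\{k\}$, with $k\notin C$, in $|J|$ ways. Therefore
$$1=E_1(\mathbb I,\mathbb I)-E_1(F^\circ,\mathbb I)=\sum_{J\ne\emptyset}\varepsilon^{|J|}w_J\,\alpha(J,J)=\varepsilon\sum_C\frac{\langle\operatorname{diag}(w),M^C\rangle}{|C|+1}.$$
By (9) and (11),
$$\langle\operatorname{diag}(w),M^C\rangle=\langle U,M^C\mathbf p\rangle+\langle U',(M^C)^\top\mathbf p\rangle=O(1).$$
So $1=O(\varepsilon)$, with a constant independent of the mechanism. This is a contradiction for small $\varepsilon$. ∎

### A.5 Proof of Corollary 7

(a) For the vector $w$ in (9), we have $m-|T|=\operatorname{rank}\operatorname{diag}(w)\le2n$. Hence $T\ne\emptyset$ when $m\ge2n+1$.

If $m\le2n$, take $n$ linearly independent positive probability vectors, and use each as the marginal of at most two tasks. Then $R$ is spanned by the vectors $e_k-e_l$ for paired tasks $k,l$. The diagonal of any $W=\Pi W\Pi$ is equal on the two tasks of a pair and zero on an unpaired task. So $T=\emptyset$.

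(b) Identifiability makes sense for any real matrix $\mathbf p$, and positive rescaling of its rows does not change it. It therefore suffices to prove the claim almost surely for a standard Gaussian $m\times n$ matrix.

If $m\le n$, then $R=0$ and $T=\emptyset$. Otherwise let $t=m-n$. By rotation invariance, $R$ has the law of the column space of a standard Gaussian $m\times t$ matrix. Let $z_1,\dots,z_m$ be the rows of that matrix. Then
$$\mathcal N=\Big\{w:\sum_kw_kz_kz_k^\top=0\Big\}.$$

The matrices $zz^\top$ span the symmetric $t\times t$ matrices, a space of dimension $d=t(t+1)/2$. A fixed proper subspace therefore contains $z_kz_k^\top$ with probability zero. So, almost surely, any $\min(m,d)$ of the matrices $z_kz_k^\top$ are linearly independent.

If $m\le d$, then $\mathcal N=0$ and $T=[m]$. If $m>d$, any $d+1$ of the matrices satisfy a relation with all coefficients nonzero, so $T=\emptyset$. Finally, $m\le d$ is equivalent to $t(t-1)\ge2n$, which is the stated inequality. ∎
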